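\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand*{\QEDS}{\hfill\ensuremath{\square}}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{\textbf{Identifiability of Masses in Generic Planar Linkages\\ Hung from One Pivot}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
The Cartesian pendulum is the simplest member of a family of differential-algebraic equations (DAEs) indexed by graphs: any network of massless bars, with point masses at its joints, can be hung from a pivot and left to swing in a vertical plane. We ask whether the masses can be recovered by watching the motion. We answer this for every connected graph, with any number of closed loops, assuming frictionless joints, known gravity, and generic geometry, masses and initial velocity. One arbitrarily short record of the joint positions determines the masses up to exactly two ambiguities. Each branch hanging from the pivot can be rescaled, and mass can be redistributed inside a rigid part without changing its total, center or moment of inertia. Hence the masses are identifiable up to the scale of each branch if and only if no rigid part has more than four joints. For generic rigid links hung from one pivot, it follows that scaling and mass transfer across hinges account for all unidentifiable inertial parameters.

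\section{\large Introduction}

Mechanical systems with closed loops are most easily modeled by DAEs, with Cartesian positions as states and one Lagrange multiplier for each constraint. The positions can be recorded by a camera, whereas the multipliers are internal forces and are seldom measured. Montanari, Lamoline, Bereza and Gon\c{c}alves \cite{MLBG} gave a rank test for the identifiability of nonlinear DAEs and applied it to the index-3 model of a pendulum. Their test treats one model at a time, and they point out that little is known about which model structures guarantee identifiability. The pendulum suggests a class in which this can be studied: replace its single bar by an arbitrary graph of bars.

The closest earlier work concerns the inertial parameters of robots. For open kinematic trees with measured torques or contact forces, the identifiable combinations are known \cite{Mayeda,Ayusawa,Wensing}. In particular, Wensing, Niemeyer and Slotine \cite{Wensing} describe the undetectable changes as transfers of inertia across joints, and extend this to simple local loops such as motor rotors. For general closed chains there are numerical rank computations \cite{Gautier}, symbolic regrouping \cite{Khalil}, and rules based on mass transfer \cite{Chen,Ros}. These rules exhibit unidentifiable directions, but closing a loop restricts the motion and could create others. We know of no earlier proof that the rules are complete for an arbitrary loop structure. A related question, which mass distributions exert no net force or moment, arises in linkage balancing \cite{Berkof} and has been solved for four-bars \cite{Moore}.

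This leaves two questions. Which planar linkages can be weighed, up to scale, by watching them swing? When this is impossible, what exactly remains hidden? No force is applied or measured, and only one trajectory is available. One therefore cannot choose positions, velocities and accelerations independently, as is done for actuated robots.

We answer both questions for generic planar linkages hung from a single pivot, with no restriction on the loops or on the number of degrees of freedom. After setting up the model (Section~\ref{sec.model}), we find all mass vectors compatible with one generic trajectory and deduce a criterion that depends only on the graph (Section~\ref{sec.idft}). The proof uses two limits. Near a collinear position, the motion of a mechanism with one degree of freedom becomes a smooth intersection of quadrics, on which the relevant identities can be classified (Section~\ref{sec.mech}). When the masses differ widely, a linkage becomes a cascade of simple pendula, each driving such a mechanism (Section~\ref{sec.cascade}). Section~\ref{sec.exmp} gives examples, one of which shows that genericity cannot be dropped.

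\medskip\noindent
\textbf{Notation.}
Planar vectors and configurations are bold, and $\bm a^\perp$ is $\bm a$ turned by $90^\circ$. For $b\subseteq V$, $\R^b$ is the space of vectors in $\R^V$ supported on $b$, and $e_v$ is a coordinate vector. For $\sigma,\eta\in\C^k$, the product $\sigma\eta$ is entrywise and $\sigma\cdot\eta=\sum_j\sigma_j\eta_j$. The annihilator of a subspace $L$ under this pairing is $L^\perp$. A point of a linear space defined over $\Q$ is \textit{generic} if its coordinates in a rational basis are algebraically independent over $\Q$. Almost every point is generic.

\section{\large Linkages as Descriptor Systems}
\label{sec.model}

Let $G=(V,E)$ be a connected simple graph with at least one edge. Its vertices are \textit{joints} and its edges are \textit{bars}. One joint $o$, the \textit{pivot}, is fixed. Joint $v$ has mass $m_v$ and position $\bm q_v=(x_v,y_v)$. The $x$-axis points down, and time is scaled so that gravity is $\bm g=(1,0)$. The model is
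\begin{subequations}\label{eq.dae}
\begin{align}
m_v(\ddot{\bm q}_v-\bm g)&=\sum_{u:\,uv\in E}\lambda_{uv}(\bm q_v-\bm q_u), && v\neq o,\\
0&=|\bm q_u-\bm q_v|^2-\ell_{uv}^2, && uv\in E.
\end{align}
\end{subequations}
The output is $\bm q(t)$ on an interval around $t=0$. It reveals the lengths $\ell_{uv}$. The multipliers are not measured, and they need not be unique if some bars are redundant. A \textit{branch} is a connected component of $G-o$.

A \textit{flex} at $\bm q$ is a velocity field $\bm\xi$ with $(\bm q_u-\bm q_v)\cdot(\bm\xi_u-\bm\xi_v)=0$ on all bars. A graph is \textit{rigid} if its only flexes at a generic configuration are rigid motions. A \textit{rigid part} of $G$ is the vertex set of a maximal rigid subgraph, possibly a single bar. Let $\mathcal B$ be the family of rigid parts. At a generic configuration, $\bm\xi$ is a flex if and only if there are angular velocities $\tau_b$ such that
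\begin{equation}\label{eq.flex}
\bm\xi_u-\bm\xi_v=\tau_b(\bm q_u-\bm q_v)^\perp\qquad\text{for all } u,v\in b,\ b\in\mathcal B .
\end{equation}
At the special configurations used in the proofs, we take \eqref{eq.flex} as the definition of a flex. The following facts are standard.

\begin{lem}\label{lem.rigid}\textnormal{\cite{LY,GSS}}
At a generic configuration:
\begin{enumerate}
\item for each nonempty $S\subseteq\mathcal B$, the bars inside the parts in $S$ impose exactly $\sum_{b\in S}(2|b|-3)$ independent conditions on flexes, and so
\begin{equation}\label{eq.slack}
\Delta(S):=2\Big|\bigcup_{b\in S} b\Big|-3-\sum_{b\in S}(2|b|-3)\geq 0;
\end{equation}
\item for any two distinct rigid parts, some flex vanishes on the first but not on the second.
\end{enumerate}
\end{lem}

By \eqref{eq.slack}, two parts share at most one joint. The consistent velocities are the flexes with $\bm\xi_o=0$. We call the \textit{data generic} if $\bm q(0)$, a set of free coordinates of $\dot{\bm q}(0)$, and $m$ together form a generic point. Eliminating the multipliers by d'Alembert's principle leads to the following object.

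\begin{defn}
The space $W$ of \textit{compatible masses} of a trajectory $\bm q(t)$ consists of all $c\in\R^V$ such that
\begin{equation}\label{eq.W}
\sum_{v}c_v\,(\ddot{\bm q}_v(t)-\bm g)\cdot\bm\xi_v=0
\end{equation}
for all $t$ near $0$ and all flexes $\bm\xi$ at $\bm q(t)$ with $\bm\xi_o=0$.
\end{defn}

Thus the record $\bm q(t)$ solves \eqref{eq.dae} with masses $c$, for some multipliers, exactly when $c\in W$. Three kinds of vectors always lie in $W$. The first is $e_o$. The second is the restriction $m|_D$ of $m$ to a branch $D$, since branches move independently. The third consists of the \textit{equimomental redistributions} inside a rigid part,
\begin{equation}
\mathcal E_b=\Big\{c\in\R^b:\ \sum_v c_v=0,\ \ \sum_v c_v\bm q_v=0,\ \ \sum_v c_v|\bm q_v|^2=0\Big\}.
\end{equation}
Indeed, $\mathcal E_b$ does not change as $b$ moves, and on $b$ the function $v\mapsto(\ddot{\bm q}_v-\bm g)\cdot\bm\xi_v$ is a combination of $1$, $x_v$, $y_v$ and $|\bm q_v|^2$. For a generic shape, $\dim\mathcal E_b=\max\{|b|-4,0\}$.

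\section{\large Identifiability of the Masses}
\label{sec.idft}

Our main result is that there are no other compatible masses.

\begin{thm}\label{thm.main}{\normalfont\textbf{(Masses compatible with one trajectory)}}
For every connected graph $G$, every choice of the pivot $o$, and generic data,
\begin{equation}\label{eq.main}
W=\R e_o\ \oplus\bigoplus_{\text{branches }D}\R\, m|_D\ \oplus\ \bigoplus_{b\in\mathcal B}\mathcal E_b .
\end{equation}
\end{thm}

\begin{proof}See the Appendix.\end{proof}

Counting dimensions in \eqref{eq.main} gives a test on the graph alone.

\begin{cor}\label{cor.four}{\normalfont\textbf{(Four-joint criterion)}}
Suppose that the data are generic and that one mass is known in each branch. If every rigid part has at most four joints, one trajectory determines all masses $m_v$, $v\neq o$, uniquely. Otherwise they are not even locally identifiable, and the compatible values form an affine space of dimension $\sum_b\max\{|b|-4,0\}$.
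\end{cor}

\begin{rem}
The rigid parts can be found in polynomial time \cite{JH}, so the criterion requires no differentiation of the model. The known mass is needed because scaling masses and multipliers together leaves the positions unchanged. In \cite[Definition~4]{MLBG} the whole initial state is held fixed, which for the pendulum includes the tension. Here no force is known.
\end{rem}

The theorem also covers links with distributed mass. A planar link has four inertial parameters: its mass, two first moments, and a moment of inertia. A \textit{transfer} moves a point mass located at a hinge from one link to another link at that hinge, or to the support if the hinge is the pivot.

\begin{cor}\label{cor.links}{\normalfont\textbf{(Completeness of mass transfers)}}
Consider $N$ rigid planar links, joined by hinges and hung from one pivot as a single branch, no two or more of which form a rigid assembly. Let $J$ be the number of hinges including the pivot, where a point shared by $j$ bodies counts $j-1$ times and the support counts as a body. Suppose that the geometry, inertial parameters and initial velocity are generic. Then the inertial parameters compatible with one trajectory are exactly those obtained from the true ones by transfers and a common scaling. Hence $4N-J-1$ independent combinations are identifiable.
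\end{cor}

\begin{proof}
Mark extra generic points so that each link has at least four joints, and place a complete graph on each link. The links are then the rigid parts, and the parameter space of link $b$ is $\R^b/\mathcal E_b$. The motion depends on the parameters only through the surjective summation map
\[
\textstyle\bigoplus_b\R^b/\mathcal E_b\longrightarrow\R^V/(\R e_o\oplus\bigoplus_b\mathcal E_b),
\]
whose kernel is spanned by the transfers. The target has dimension $|V|-1-\sum_b(|b|-4)=4N-J$. Now apply Theorem~\ref{thm.main}, which does not require the $m_v$ to be positive.
\end{proof}

\subsection{Mechanisms with one degree of freedom}
\label{sec.mech}

Let $\mathcal B$ be a family of sets of size at least two that covers $V$. Call it \textit{sparse} if \eqref{eq.slack} holds for all nonempty $S\subseteq\mathcal B$. For $x\in\C^V$ nonconstant on each $b$, let
\[
H(x)=\{h\in\C^V:\ h|_b \text{ is an affine function of } x|_b \text{ for every } b\in\mathcal B\}.
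\]
Each $h\in H(x)$ has a \textit{slope} on each $b$. Closed loops are encoded by \textit{circulations}: arrays $\kappa=(\kappa_{bv})_{v\in b}$ with $\sum_v\kappa_{bv}=0$ for each $b$ and $\sum_b\kappa_{bv}=0$ for each $v$. Fix a reference joint $v_b$ in each $b$ and define a skew-symmetric form on $\C^V$ by
\begin{equation}
K_\kappa(f,h)=\sum_b\sum_{v\in b}\kappa_{bv}\,(f_vh_{v_b}-f_{v_b}h_v).
\end{equation}
It vanishes when $f$ is constant. For a unit circulation around one loop, $K_\kappa(x,y)$ is, up to sign, twice the area of a polygon that follows the loop.

\begin{lem}\label{lem.loops}
Let $\mathcal B$ be sparse and $x$ generic. Then:
\begin{enumerate}
\item $\dim H(x)=|V|-\sum_b(|b|-2)$, that is, the equations defining $H(x)$ are independent;
\item $K_\kappa$ vanishes on $H(x)\times H(x)$ only if $\kappa=0$.
\end{enumerate}
\end{lem}

\begin{proof}See the Appendix.\end{proof}

A \textit{mechanism} is a nonrigid graph on at least three vertices that becomes rigid when one suitable bar is added. We label its rigid parts $b_0,\dots,b_k$, call $b_0$ the \textit{ground}, and choose a bar $pp'$ inside $b_1$ with $p\in b_0$, the \textit{crank}. Let $H_0(x)$ consist of the elements of $H(x)$ that vanish on $b_0$, and let $L(x)\subseteq\C^k$ be the space of their slopes on $b_1,\dots,b_k$. The graph is connected, so each $\sigma\in L(x)$ is the slope vector of a unique $\hat\sigma\in H_0(x)$. Since $\Delta(\mathcal B)=1$, Lemma~\ref{lem.loops} gives, for generic $x$,
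\[
r:=\dim L(x)=(k+1)/2,\qquad \dim \C^k/L(x)=r-1 .
\]
If all joints lie on the $x$-axis, any $\sigma\in L(x)$ is a vector of angular velocities allowed to first order. It is allowed to second order when $\sigma^2\in L(x)$. The next lemma shows that these $r-1$ quadratic conditions are transversal.

\begin{lem}\label{lem.flat}{\normalfont\textbf{(Collinear position)}}
For a mechanism and generic $x\in\R^V$, put $L=L(x)$.
\begin{enumerate}
\item If $0\ne\sigma\in L$ and $\sigma^2\in L$, then the entries of $\sigma$ are distinct and nonzero, and $L+\sigma L=\C^k$.
\item The products $\sigma\eta$ with $\sigma,\eta\in L$ span $\C^k$.
\item There is $y\in\R^V$, vanishing on $b_0\cup b_1$, such that no nonzero flex at $(x,y)$ vanishes on $b_0\cup b_1$.
\end{enumerate}
\end{lem}

\begin{proof}See the Appendix.\end{proof}

Bodies with collinear joints were studied at first order in \cite{Whiteley,JJ}. Our proof of statement 1 adapts the deformation argument showing that rational curves through a general point are free \cite{Kollar}.

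We now allow complex configurations and use the isotropic coordinates $z=x+\ii y$ and $w=x-\ii y$, as in \cite{Moore,Capco}. With the ground fixed, the motions starting from $(z,w)$ lie in the affine space
\[
\mathbb A=(z+H_0(z))\times(w+H_0(w)).
\]
They are cut out by the equations $\zeta_j\omega_j=1$, $j=1,\dots,k$, where $\zeta_j$ and $\omega_j$ are the slopes of the two components on $b_j$. Here $\zeta_j=e^{\ii\varphi_j}$, with $\varphi_j$ the angle through which $b_j$ has turned.

\begin{prop}\label{prop.curve}{\normalfont\textbf{(Identities along the motion)}}
For a mechanism, let $\Lambda$ be the space of configurations satisfying a given set of equations $y_u=y_v$ with $u,v\in b_0$. Let $(\bm q,\bar x)$ be generic in $\Lambda\times\C$. Then the motions form a smooth curve near $\bm q$, and its irreducible component $C\subset\mathbb A$ has the following properties.
\begin{enumerate}
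\item The smooth points at which $C$ crosses the hyperplane $\{x_{p'}=\bar x\}$ of $\mathbb A$ transversally affinely span that hyperplane.
\item If a circulation $\kappa$ and constants $I_j$ satisfy
\begin{equation}\label{eq.forms}
K_\kappa(x,\dd x)+K_\kappa(y,\dd y)+\sum_{j=1}^kI_j\,\dd\varphi_j=0\quad\text{on } C,
\end{equation}
then $\kappa=0$ and all $I_j=0$.
\end{enumerate}
\end{prop}

\begin{proof}See the Appendix.\end{proof}

Statement 1 will be applied to the turning points of a swing, and statement 2 to the angular momentum.

\subsection{Reduction to a cascade of pendula}
\label{sec.cascade}

Assume that $G$ has one branch. We build it outward from the pivot, in the spirit of the Assur decomposition \cite{SSW}. Choose a bar $p_1p_1'$ with $p_1=o$, and let $T_1$ be its rigid part. While $T_{j-1}\neq V$, choose a bar $p_jp_j'$ with $p_j\in T_{j-1}\setminus\{o\}$ and $p'_j\notin T_{j-1}$. Such a bar exists because $G-o$ is connected. Let $T_j$ be the rigid part of $G+op'_2+\dots+op'_j$ that contains $T_{j-1}$. It also contains $p'_j$, so we obtain
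\[
T_0=\{o\}\subsetneq T_1\subsetneq\dots\subsetneq T_d=V .
\]

For $j\geq2$, the graph induced on $T_j$ by $G+op'_2+\dots+op'_{j-1}$ is a mechanism with ground $T_{j-1}$ and crank $p_jp'_j$. Its other parts meet the ground in at most one joint, so they contain no added bar. They are precisely the rigid parts of $G$ that lie in $T_j$ but not in $T_{j-1}$. By Lemma~\ref{lem.rigid}, each level adds one more position coordinate than it adds constraints.

Call a configuration with distinct joints \textit{regular} if, for every $j$, no nonzero flex of $T_j$ vanishes on $T_{j-1}\cup\{p'_j\}$. Generic configurations are regular by Lemma~\ref{lem.flat}(3). Write
\[
\bm q_{p'_j}=\bm q_{p_j}+a_j\bm u_j,\qquad \bm u_j=(\cos\theta_j,\sin\theta_j),\qquad a_j>0 .
\]
By the count above, $\theta_1,\dots,\theta_d$ are coordinates for the motion near a regular configuration, and the joints of $T_j$ depend only on $\theta_1,\dots,\theta_j$. The flexes $\partial_j\bm q=\partial\bm q/\partial\theta_j$ are rational functions of $\bm q$ with rational coefficients.

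If each $p'_j$ is infinitely heavier than the next and all other joints are massless, each crank becomes a simple pendulum with a moving support:
\begin{equation}\label{eq.cascade}
a_j\ddot\theta_j=(\bm g-\ddot{\bm q}_{p_j})\cdot\bm u_j^\perp,\qquad j=1,\dots,d .
\end{equation}

\begin{prop}\label{prop.cascade}{\normalfont\textbf{(Identifiability of the cascade)}}
If $G$ has one branch, then the trajectory of \eqref{eq.cascade} starting from generic $(\bm q,\dot\theta)$ has $W=\R e_o+\R e_{p'_1}+\sum_b\mathcal E_b$.
\end{prop}

\noindent\textit{Proof sketch.}
Balance the first $d-1$ cranks upright and let the last one swing. Its turning points constrain the first moments of a compatible $c$. Next, let the upright cranks start to fall. They do so at distinct exponential rates, which can be separated from the periodic swing. This forces an identity of the form \eqref{eq.forms} and lets us remove the last level. The Appendix gives the full proof. \QEDS

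\section{\large Examples}
\label{sec.exmp}

\subsection{Nets and trusses}

In a triangle-free planar graph, any $s\geq3$ vertices span at most $2s-4$ bars, so every rigid part is a single bar. By Corollary~\ref{cor.four}, a generic chain, a generic polygon with at least four sides, or a generically distorted square net can be weighed from one swing, up to the scale of each branch.

Adding bars can destroy this. Bracing one cell of a square net creates a part with four joints, and the masses remain identifiable. Bracing two cells that share a side creates a part with six joints and hides two combinations of masses.

\subsection{A loop of rigid links}

Take four links hinged in a cycle and hung from a further point of one link. Here $N=4$ and $J=5$. By Corollary~\ref{cor.links}, one generic trajectory determines ten combinations of the sixteen inertial parameters.

\subsection{Special lengths}

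The cube graph is planar and triangle-free, so its masses are generically identifiable up to one scale. Now index its joints by the subsets $S\subseteq\{1,2,3\}$, with $o=\emptyset$, and put $\bm q_S=\bm q_o+\sum_{j\in S}\bm a_j$ for pairwise nonparallel $\bm a_j$. Every face is a parallelogram and remains one. Both $\ddot{\bm q}_S-\bm g$ and every flex $\bm\xi_S$ are then affine in the indicator vector of $S$. Their inner product has degree at most two, so $c_S=(-1)^{|S|}$ satisfies \eqref{eq.W} on every such trajectory. Special lengths can therefore create further ambiguities.

\section{\large Conclusion}

For generic planar linkages hung from one pivot, the identifiability of the masses from one free trajectory is a property of the graph. Closed loops hide information only when they create a rigid part with five or more joints.

Several cases are not covered. The proof uses the fact that rotation about the pivot is a flex, so it does not settle linkages fixed to the support at two or more points. Lemma~\ref{lem.rigid} is specific to the plane. We have also assumed that all joints are observed without noise. It would be useful to know how few joints must be tracked, and how the conditioning of the estimate depends on the graph.

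\appendix
\section*{\large Appendix: Proofs}

\noindent\textbf{PROOF OF LEMMA~\ref{lem.loops}.}
Counting equations shows that $\dim H(x)$ is at least the stated value, for any $x$ nonconstant on each $b$. If $f,h\in H(x)$ have slopes $f'_b,h'_b$, then $f'_bh-h'_bf$ is constant on $b$, and
\begin{equation}\label{eq.wronski}
K_\kappa(f,h)=\sum_b\Big(\sum_{v\in b}\kappa_{bv}x_v\Big)\,(f'_bh-h'_bf)|_b .
\end{equation}
In particular, the reference joints play no role on $H(x)$. We prove both statements by induction on $\sum_b|b|$.

\textit{Case 1: all members have size two.} They are distinct pairs by \eqref{eq.slack}, and $H(x)=\C^V$. The entry of $K_\kappa$ at the pair $b=\{u,v\}$ is $\pm\kappa_{bu}$, so both statements hold.

\textit{Case 2: a proper subfamily $S$ with at least two members has $\Delta(S)=0$.} Replace $S$ by its union $B$. This gives a smaller sparse family $\mathcal B'$. Let $H_S$ and $H'\subseteq H(x)$ be the spaces associated with $S$ and $\mathcal B'$. The kernel of the restriction $H(x)\to H_S$ consists of the elements of $H'$ that vanish on $B$. Hence
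\[
\dim H(x)\leq\dim H_S+\dim H'-2=|V|-\sum_{b\in\mathcal B}(|b|-2)
\]
by induction. So equality holds and the restriction is onto.

Suppose that $K_\kappa$ vanishes on $H(x)$. Summing $\kappa_{bv}$ over $b\in S$ gives a circulation $\kappa'$ of $\mathcal B'$, and $K_{\kappa'}=K_\kappa$ on $H'$ by \eqref{eq.wronski}. Thus $\kappa'=0$, so $\kappa$ is a circulation of $S$. By surjectivity, $K_\kappa$ vanishes on $H_S$, and so $\kappa=0$.

\textit{Case 3: neither of the above.} Take $b$ with $|b|\geq3$ and distinct $u,v\in b$, choosing $u$ outside all other members if possible. Identify $u$ with $v$. No other member contains both, so only $b$ changes size. The value $\Delta(S)$ changes only if $b\notin S$ and $S$ covers both $u$ and $v$, in which case it drops by $2$. If such an $S$ covers $t\geq 2$ joints of $b$, then
\[
\Delta(S)=\Delta(S\cup\{b\})+2t-3 .
\]
If $S\cup\{b\}\neq\mathcal B$, then $\Delta(S\cup\{b\})\geq1$ because Case 2 does not apply. If $S\cup\{b\}=\mathcal B$, then $t=|b|\geq3$ by the choice of $u$. Either way $\Delta(S)\geq2$, so the new family is sparse.

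Pull back a generic vector for the new family to $x^*\in\C^V$, so that $x^*_u=x^*_v$. By induction, $H(x^*)$ has the least possible dimension, and hence $H(x)$ varies continuously near $x^*$. Each circulation $\kappa$ induces one of the new family by adding $\kappa_{bu}$ and $\kappa_{bv}$. This map is injective, since the entries outside $b$ determine those in $b$, and it preserves \eqref{eq.wronski}. Both statements therefore hold at $x^*$, hence near $x^*$, and hence generically. \QEDS

\bigskip
\noindent\textbf{PROOF OF LEMMA~\ref{lem.flat}.}
\textit{Distinct angular velocities.} We first show that at a generic configuration some flex has distinct $\tau_b$. Otherwise, two parts have equal angular velocities for all flexes at one generic configuration, and hence at all of them. By Lemma~\ref{lem.rigid}(2), some flex $\bm\xi$ vanishes on the first part and is a translation $\bm t\neq0$ on the second.

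We use the classical projective invariance of flexes. Choose $\bm n\in\Q^2$ not parallel to $\bm t$, and put
\[
\rho_v=1+\bm n\cdot\bm q_v,\qquad \bm q'_v=\bm q_v/\rho_v,\qquad \bm\xi'_v=\big(\bm\xi_v+(\bm q_v\cdot\bm\xi_v)\bm n\big)/\rho_v .
\]
Then $(\bm q'_u-\bm q'_v)\cdot(\bm\xi'_u-\bm\xi'_v)=(\bm q_u-\bm q_v)\cdot(\bm\xi_u-\bm\xi_v)/(\rho_u\rho_v)$, so $\bm\xi'$ is a flex at the generic configuration $\bm q'$. It vanishes on the first part. On the second it equals $\bm t-(\bm n\cdot\bm q'_v)\bm t+(\bm t\cdot\bm q'_v)\bm n$, which has nonzero angular velocity. This is a contradiction.

Let $\bar L(x)\subseteq\C^{k+1}$ be the space of slopes of $H(x)$ on $b_0,\dots,b_k$, so that $\bar L(x)=L(x)\oplus\C\mathbf 1$. By \eqref{eq.flex}, the vectors of angular velocities of complex flexes at a generic $(z,w)$ form $\bar L(z)\cap\bar L(w)$. This space has dimension two and, as just shown, contains a vector with distinct entries.

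\textit{Statement 1.} Put $\sigma_0=0$. Let $\mathcal A\subseteq\C^{k+1}$ be the algebra of vectors that are constant on the level sets of $\sigma$. It is generated by $\mathbf 1$ and $\sigma$. Put $N(x)=\bar L(x)\cap\mathcal A$, so that $\mathbf 1,\sigma,\sigma^2\in N:=N(x)$. We claim that
\begin{equation}\label{eq.claim}
N+\sigma N=\mathcal A .
\end{equation}
Let $\eta\in N$ be the slope vector of $h\in H(x)$. Since $x$ is generic, the smallest variety over $\overline\Q$ containing $(x,\sigma)$ is smooth at that point and projects submersively to the $x$-space. So the path $x+th$ lifts to an analytic path $\sigma(t)\in\mathcal A$ with $\sigma(0)=\sigma$ and $\sigma(t),\sigma(t)^2\in\bar L(x+th)$. Measuring slopes against $x$ instead, we find that $(\mathbf 1+t\eta)\sigma(t)$ and $(\mathbf 1+t\eta)\sigma(t)^2$ lie in $N$. Differentiation at $t=0$ gives $\eta\sigma+\dot\sigma\in N$ and $\eta\sigma^2+2\sigma\dot\sigma\in N$. Therefore
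\[
\eta\sigma^2=2\sigma(\eta\sigma+\dot\sigma)-(\eta\sigma^2+2\sigma\dot\sigma)\in N+\sigma N .
\]
Thus $N+\sigma N$ contains $\mathbf 1$ and is stable under multiplication by $\sigma$, which proves \eqref{eq.claim}.

The kernel of the surjection $N\times N\to\mathcal A$, $(\alpha,\beta)\mapsto\alpha+\sigma\beta$, contains the independent vectors $(-\sigma,\mathbf 1)$ and $(-\sigma^2,\sigma)$. Hence $2\dim N-\dim\mathcal A\geq2$. At a generic configuration both $z$ and $w$ are generic, so $N(z)$ and $N(w)$ have the same dimension as $N$. Their intersection has dimension at least two and is therefore all of $\bar L(z)\cap\bar L(w)$. So $\mathcal A$ contains a vector with distinct entries, and $\sigma_0=0,\sigma_1,\dots,\sigma_k$ are distinct. Restricting \eqref{eq.claim} to vectors with zeroth entry $0$, and using $\sigma\mathbf 1\in L$, gives $L+\sigma L=\C^k$.

\textit{Statement 2.} Define the quadratic map
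\begin{equation}\label{eq.Q}
Q:L\to\C^k/L,\qquad Q(\sigma)=\sigma^2\bmod L .
\end{equation}
It consists of $r-1$ forms in $r$ variables, so it has a zero $\sigma\neq0$. By statement 1, $\sigma L+\sigma^2L=\sigma\C^k=\C^k$, and both $\sigma$ and $\sigma^2$ lie in $L$.

\textit{Statement 3.} By statement 1, $L_1=\{\sigma\in L:\sigma_1=0\}$ has dimension $r-1$, and $Q$ has no nonzero zero on it. So $Q|_{L_1}$ is a finite map between spaces of equal dimension, and its differential is invertible at some real $\sigma\in L_1$. Take $y=\hat\sigma$. If a flex at $(x,y)$ vanishes on $b_0\cup b_1$ and has angular velocities $\tau$, then its two components have slopes $-\sigma\tau$ and $\tau$. Thus $\tau\in L_1$ and $\sigma\tau\in L$, which forces $\tau=0$. \QEDS

\bigskip
\noindent\textbf{PROOF OF PROPOSITION~\ref{prop.curve}.}
We construct one complex configuration in $\Lambda$ with the required properties and then pass to generic ones.

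\textit{The collinear limit.} Fix a generic $x^0\in\R^V$ and put $L=L(x^0)$. For $(\chi,\sigma)\in L\times L$ and small $\epsilon\neq0$, consider the configuration
\begin{equation}\label{eq.scale}
x=x^0+\epsilon^2\hat\chi,\qquad y=\epsilon\hat\sigma .
\end{equation}
It lies in $\Lambda$ and has $H(z)=H(w)=H(x^0)$. Thus $(\chi,\sigma)$ are affine coordinates on $\mathbb A=(x^0+H_0(x^0))^2$. The motions preserve $(\mathbf 1+\epsilon^2\chi)^2+\epsilon^2\sigma^2$, so they are the fibers of
\[
\Phi_\epsilon(\chi,\sigma)=2\chi+\sigma^2+\epsilon^2\chi^2\in\C^k .
\]
Let $\delta$ be a regular value of $\Phi_0$. Through $\chi=(\delta-\sigma^2)/2$, its fiber is identified with
\[
Y=\{\sigma\in L:\ Q(\sigma)=\delta\bmod L\}.
\]
The homogenized equations are $r-1$ quadrics in $\mathbb P^r$. They are transversal at finite points by the choice of $\delta$, and at infinity by Lemma~\ref{lem.flat}(1). They therefore define a smooth complete intersection curve. Such a curve is connected \cite[Ex.~II.8.4]{Hartshorne}, so $Y$ is irreducible.

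\textit{Statement 1 in the limit.} By \eqref{eq.scale}, fixing $x_{p'}$ means fixing $\chi_1$. For general $\bar\chi$, the set $Z=Y\cap\{\chi_1=\bar\chi\}$ is cut out by the further quadric $\sigma_1^2=\delta_1-2\bar\chi$. By Lemma~\ref{lem.flat}(1), $\sigma_1$ has a pole at every point of $Y$ at infinity. So $Z$ is a transversal intersection of $r$ quadrics in $\mathbb P^r$, with no points at infinity. The ideal of a reduced complete intersection is generated by its defining forms. Hence every polynomial of degree at most two in $\sigma$ that vanishes on $Z$ is a constant linear combination of these $r$ equations.

Apply this to an affine function $\alpha_0+\alpha\cdot\sigma+\beta\cdot\chi$ vanishing on $Z$. The equations have no linear terms, so $\alpha\in L^\perp$. Comparing quadratic terms and using Lemma~\ref{lem.flat}(2) gives $\beta\in L^\perp+\C e_1$. Thus $Z$ affinely spans the hyperplane $\{\chi_1=\bar\chi\}$ of $L\times L$. In particular, $Y$ spans $L$.

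\textit{The loop terms in the limit.} Put $\psi_\kappa=K_\kappa(x,\dd x)+K_\kappa(y,\dd y)$. As $\epsilon\to0$,
\[
\epsilon^{-2}\psi_\kappa\longrightarrow K_\kappa(x^0,\dd\hat\chi)+K_\kappa(\hat\sigma,\dd\hat\sigma).
\]
We show that this limit vanishes on $Y$ only if $\kappa=0$. Choose $\alpha\in\C^k$ with $K_\kappa(x^0,\hat\eta)=\alpha\cdot\eta$ for $\eta\in L$. On $Y$ we have $\dd\chi=-\sigma\,\dd\sigma$, so the limit is $B(\sigma,\dd\sigma)$, where
\[
B(\sigma,\eta)=K_\kappa(\hat\sigma,\hat\eta)-\alpha\cdot(\sigma\eta).
\]
If it vanishes, then at each $\sigma\in Y$ there is a unique $\lambda(\sigma)\in L^\perp$ such that
\begin{equation}\label{eq.mult}
B(\sigma,\eta)=\lambda(\sigma)\cdot(\sigma\eta)\qquad\text{for all }\eta\in L,
\end{equation}
and $\lambda$ is holomorphic on $Y$. As an equation for $\lambda$, \eqref{eq.mult} is unchanged when $\sigma$ is rescaled. Its coefficient matrix remains injective in the directions at infinity, because $L+\sigma L=\C^k$ there. Hence $\lambda$ is bounded, and so it is constant.

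Since $Y$ spans $L$, \eqref{eq.mult} now holds on $L\times L$. Its skew part says that $K_\kappa$ vanishes on $H_0(x^0)$. Its symmetric part and Lemma~\ref{lem.flat}(2) give $\alpha=-\lambda\in L^\perp$. The space $H(x^0)$ is spanned by $H_0(x^0)$, $x^0$ and the constants, so $K_\kappa$ vanishes on it. Lemma~\ref{lem.loops} gives $\kappa=0$.

\textit{Small $\epsilon$.} Take a connected, relatively compact open subset of $Y$ that contains $Z$ and is invariant under $\sigma\mapsto-\sigma$. For $(\epsilon,\delta')$ near $(0,\delta)$, it deforms to a connected smooth piece of $\Phi_\epsilon^{-1}(\delta')$, which lies in one irreducible component $C$. Transversality and linear independence persist. So $C$ satisfies statement 1 for a suitable $\bar x$, and $\psi_\kappa|_C\neq0$ for all $\kappa\neq0$.

The reflection $y\mapsto-y$ preserves $\Phi_\epsilon$, and the piece overlaps its mirror image, so $C$ is invariant under it. The forms $\psi_\kappa$ are even under this reflection, and the forms $\dd\varphi_j$ are odd. For statement 2 it therefore remains to make the $\dd\varphi_j$ independent.

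\textit{The angles.} The forms $\ii\,\dd\varphi_j=\dd\zeta_j/\zeta_j$ have integer residues on the smooth completion of $C$. If they are dependent, there is a nonzero $\nu\in\mathbb Z^k$ such that $\prod_j\zeta_j^{\nu_j}$ has no zeros or poles, and hence is constant. Then $\nu\cdot\tau=0$ for the angular velocities $\tau$ along $C$.

For each $\nu$, this is a proper algebraic condition on the points of $\mathbb A$ where $\Phi_\epsilon$ is a submersion. To see this, take a nonzero $\sigma$ with $Q(\sigma)=0$. Consider the point of $\mathbb A$ whose slopes against $x^0$ are
\[
\zeta=\mathbf 1+t\sigma,\qquad\omega=(\mathbf 1+t\sigma)(\mathbf 1+t'\sigma),
\]
with $t$ and $t'\neq0$ small. The map is a submersion there, since $\zeta L+\omega L=\zeta(L+\sigma L)=\C^k$. The angular velocities are $\tau=\sigma/(\mathbf 1+t\sigma)$, since $\zeta\tau$ and $\omega\tau$ lie in $L$. The $\sigma_j$ are distinct and nonzero, so $\sum_j\nu_j\sigma_j/(1+t\sigma_j)$ is not identically zero in $t$.

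Now fix a small $\epsilon\neq0$. As $\delta'$ varies, the pieces above sweep out an open subset of $\mathbb A$. Choose a point in it that avoids these countably many conditions. Both statements hold at that point.

\textit{Generic configurations.} At the chosen point, $\dim H(z)$ and $\dim H(w)$ are minimal, so $\mathbb A$ varies analytically under perturbations in $\Lambda$. The smooth piece of $C$, its transversal crossings and the independence of the forms all persist. Hence the proposition holds on a nonempty open subset of the complex space $\Lambda\times\C$, which contains a generic point. Its assertions are algebraic and are preserved by field automorphisms of $\C$ fixing $\ii$. These automorphisms act transitively on generic points. \QEDS

\bigskip
The last two proofs use the following \textit{specialization principle}. Consider a rational vector field and rational functions $F_c$ that depend linearly on $c$, all defined over $\Q$. Parameters may be included as constant states. By analyticity, $F_c$ vanishes along a trajectory if and only if all its Lie derivatives vanish at the initial state. So the space of such $c$ is the kernel of a matrix of rational functions. Its dimension at a generic state is at most its dimension at any state where the field and the functions are defined.

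\bigskip
\noindent\textbf{PROOF OF PROPOSITION~\ref{prop.cascade}.}
The right-hand side is contained in $W$. We prove the reverse inclusion by induction on $d$.

If $d=1$, the linkage is a single rigid part, and \eqref{eq.W} reads
\[
\ddot\theta_1\sum_vc_v|\bm q_v-\bm q_o|^2+\sum_vc_v(y_v-y_o)=0 .
\]
Subtract a multiple of $e_{p'_1}$ to make the first sum zero. The second sum then vanishes as the body turns, so $\sum_vc_v(\bm q_v-\bm q_o)=0$. Adjusting $c_o$ puts $c$ in $\mathcal E_{T_1}$.

Let $d\geq2$. Write $s,p,p',a,\bm u$ for $\theta_d,p_d,p'_d,a_d,\bm u_d$, and let $b_0=T_{d-1},b_1,\dots,b_k$ be the parts of the last mechanism. Put
\[
F_c=\sum_vc_v(\ddot{\bm q}_v-\bm g)\cdot\partial_s\bm q_v,\qquad U=\R^{b_0}+\R e_{p'}+\sum_{j=1}^k\mathcal E_{b_j}.
\]
For $c\in U$, $F_c$ vanishes along every trajectory of \eqref{eq.cascade}. Steps 1--4 construct a trajectory on which it vanishes for no other $c$.

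\textit{Step 1: a family of trajectories.} Let $\Lambda=\{y_{p'_j}=y_{p_j}\text{ for } j<d\}$. Generic points of $\Lambda$ are regular. Indeed, the condition at level $j\geq2$ is Zariski open and holds at the configuration of $T_j$ given by Lemma~\ref{lem.flat}(3). That configuration extends to a point of $\Lambda$, because $p'_l\notin T_{l-1}$ for all $l$. The condition at level 1 is trivial.

Choose a real generic $\bm q^*\in\Lambda$ whose first $d-1$ cranks point upward, and put $\vartheta=(\theta_j-\pi)_{j<d}$. The first $d-1$ equations of \eqref{eq.cascade} do not involve $s$ and have the equilibrium $\vartheta=0$. Their linearization is $\ddot\vartheta=A\vartheta$, where $A$ is triangular with distinct diagonal entries $\mu_j^2=1/a_j$, $\mu_j>0$. Let $\beta_1,\dots,\beta_{d-1}$ be corresponding eigenvectors. Start with $\vartheta(0)=\epsilon\sum_j\beta_j$ and $\dot\vartheta(0)=0$, with $s(0)$ as in $\bm q^*$, and with $\dot s(0)$ transcendental over $\Q(\bm q^*)$. Then
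\[
\vartheta(t)=\epsilon\sum_j\beta_j\cosh\mu_jt+O(\epsilon^2),\qquad F_c=F^0_c+\epsilon F^1_c+O(\epsilon^2).
\]

The space $U$ does not depend on $\epsilon$. Suppose that for a sequence $\epsilon\to0$ there are unit vectors $c^\epsilon$, orthogonal to $U$, for which $F_{c^\epsilon}$ vanishes. Pass to a limit $c\notin U$. Then $F^0_c=0$ and $F^1_c=-\lim F^0_{c^\epsilon}/\epsilon$. The functions $F^0_{c'}$ form a finite-dimensional space, so
\begin{equation}\label{eq.orders}
F^0_c=0,\qquad F^1_c=F^0_{c'}\quad\text{for some }c'\in\R^V .
\end{equation}
We show that \eqref{eq.orders} implies $c\in U$, which is a contradiction. Define
\[
M=\sum_vc_v|\partial_s\bm q_v|^2,\qquad P=\sum_vc_v\,\partial_s\bm q_v\cdot\partial_\vartheta\bm q_v,\qquad X=\sum_vc_vx_v,
\]
where $P$ is a row vector. Then
\begin{equation}\label{eq.F}
F_c=M\ddot s+\tfrac12(\partial_sM)\dot s^2+(\partial_\vartheta M\,\dot\vartheta)\dot s+P\ddot\vartheta-\partial_sX+O(|\dot\vartheta|^2).
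\end{equation}

\textit{Step 2: order zero.} For $\epsilon=0$, the last crank is an ordinary pendulum and the mechanism moves on its curve $C$. Conservation of energy gives $\frac12a^2\dot s^2=x_{p'}-\bar x$, and $(\bm q^*,\bar x)$ is generic in $\Lambda\times\C$. The equation $F^0_c=0$ integrates to $\frac12M\dot s^2=X-\bar X$ for a constant $\bar X$. Hence
\begin{equation}\label{eq.energy}
(x_{p'}-\bar x)\sum_vc_v\,\dd z_v\,\dd w_v=a^2(X-\bar X)\,\dd s^2
\end{equation}
on an arc of $C$, and so on all of $C$. At a transversal crossing of $\{x_{p'}=\bar x\}$ we have $\dd s\neq0$, and thus $X=\bar X$. By Proposition~\ref{prop.curve}(1), $X-\bar X=\rho\,(x_{p'}-\bar x)$ on $\mathbb A$ for a real constant $\rho$.

Replace $c$ by $c-\rho e_{p'}$, which does not affect \eqref{eq.orders}. Now $X$ is constant on $\mathbb A$, so
\begin{equation}\label{eq.balanced}
c\in H_0(z^*)^\perp,
\end{equation}
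and \eqref{eq.energy} gives $M=0$ whenever $\vartheta=0$. For every $\vartheta$, the vector $\partial_sz$ vanishes on $b_0$ and is affine in $z^*$ on each $b_j$. So \eqref{eq.balanced} gives $\partial_sX=0$ for all $\vartheta$.

\textit{Step 3: order one.} Put $M_j=\partial_\vartheta M\,\beta_j$ and $P_j=P\beta_j$, evaluated at $\vartheta=0$. By \eqref{eq.F} and Step 2,
\[
F^1_c=\sum_j\Big[\big(M_j\ddot s+\tfrac12(\partial_sM_j)\dot s^2+\mu_j^2P_j\big)\cosh\mu_jt+\mu_jM_j\dot s\,\sinh\mu_jt\Big],
\]
where $s(t)$ is the unperturbed swing. Let $\mathbb K$ be the field of meromorphic germs at $t=0$ that are algebraic over $\C(e^{\ii s(t)})$. It contains $\dot s$, so it is closed under differentiation. It also contains the coordinates of the unperturbed $\bm q(t)$, which moves on an algebraic curve. Hence it contains $F^0_{c'}$ and the coefficients of all the hyperbolic functions above.

The energy is generic, so $e^{\ii s(t)}$ is periodic and nonconstant. Thus $e^{\nu t}\notin\mathbb K$ for real $\nu\neq0$, because it takes infinitely many values over each value attained by $e^{\ii s(t)}$. It follows that exponentials with distinct real exponents are linearly independent over $\mathbb K$. Indeed, normalize a shortest relation to $1+\sum_lf_le^{\nu_lt}=0$. Its derivative is shorter, so each $f_le^{\nu_lt}$ is a nonzero constant, which is impossible.

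By \eqref{eq.orders}, the coefficients of all $\sinh\mu_jt$ and $\cosh\mu_jt$ vanish. So $M_j=0$, and then $P_j=0$. Together with $M=0$, this says that $\sum_vc_v\,\partial_s\bm q_v\cdot\bm\xi_v=0$ along the unperturbed swing, for every flex $\bm\xi$ of the whole linkage with $\bm\xi_o=0$. Take $\bm\xi$ to be the rotation about $o$. Since $\sum_vc_v\,\dd z_v=0$ by \eqref{eq.balanced}, we obtain
\begin{equation}\label{eq.angular}
\sum_vc_v\operatorname{Im}(\bar z_v\,\dd z_v)=0\quad\text{on a real arc of }C .
\end{equation}

\textit{Step 4: distributing $c$ among the parts.} By \eqref{eq.balanced}, we can write $c=\sum_{j=0}^k\gamma^j$ with $\gamma^j\in\C^{b_j}$ and
\[
\sum_v\gamma^j_v=\sum_v\gamma^j_vz_v=0\qquad(j\geq1).
\]
These equations persist as the parts move. Put $c^j=\operatorname{Re}\gamma^j$ and $\kappa_{b_jv}=\operatorname{Im}\gamma^j_v$. Since $c$ is real, $\kappa$ sums to zero at each joint. It sums to zero on each $b_j$ with $j\geq1$, and hence also on $b_0$. So $\kappa$ is a circulation.

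Fix $j\geq1$, and let $*$ denote the reference joint of $b_j$. The weights $c^j$ have total zero and first moment $h=\sum_vc^j_vz_v=-\ii\sum_v\kappa_{b_jv}z_v$. With $I_j=\sum_vc^j_v|z_v-z_*|^2$, we find
\begin{align*}
\sum_vc^j_v\operatorname{Im}(\bar z_v\,\dd z_v)&=\operatorname{Im}(\bar h\,\dd z_*+\bar z_*\,\dd h)+I_j\,\dd\varphi_j\\
&=\sum_v\kappa_{b_jv}\,(\bm q_v\cdot\dd\bm q_*-\bm q_*\cdot\dd\bm q_v)+I_j\,\dd\varphi_j .
\end{align*}
The ground is at rest and contributes nothing. Summing over $j$ turns \eqref{eq.angular} into \eqref{eq.forms}, first on the arc and then on $C$. By Proposition~\ref{prop.curve}(2), $\kappa=0$ and $I_j=0$. Thus $c^j\in\mathcal E_{b_j}$ for $j\geq1$, and $c\in U$.

So for some $\epsilon$ the kernel of $c\mapsto F_c$ is exactly $U$. The parts $b_1,\dots,b_k$ have generic shapes at $\bm q^*$, so each $\mathcal E_{b_j}$ has its generic dimension, and $\dim U$ is at most its generic value. By the specialization principle, the kernel equals $U$ on a generic trajectory too.

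\textit{Step 5: removing the last crank.} Now take a generic trajectory and $c\in W$. By the above, modulo $\sum_b\mathcal E_b$ we have $c=\rho e_{p'}+\tilde c$ with $\tilde c\in\R^{T_{d-1}}$. Equation \eqref{eq.W} for the rotation about $o$ reads
\begin{equation}\label{eq.torque}
\rho R_{p'}+\sum_{v\in T_{d-1}}\tilde c_vR_v=0,\qquad R_v=(\ddot{\bm q}_v-\bm g)\cdot(\bm q_v-\bm q_o)^\perp .
\end{equation}
For $v\in T_{d-1}$, all derivatives $R_v^{(l)}(0)$ lie in the field $\mathbb F=\Q(\bm q(0),\dot\theta_1(0),\dots,\dot\theta_{d-1}(0))$. Hence there are $f_0,\dots,f_{|V|}\in\mathbb F$, not all zero, with $\sum_lf_lR_v^{(l)}(0)=0$ for all these $v$. On the other hand, \eqref{eq.cascade} gives
\[
R_{p'}=\big((\ddot{\bm q}_p-\bm g)\cdot\bm u-a\dot s^2\big)\ \bm u\cdot(\bm q_p-\bm q_o)^\perp ,
\]
and $\ddot s$ does not depend on $\dot s$. Thus $R^{(l)}_{p'}(0)$ is a polynomial in $\dot s(0)$ over $\mathbb F$, with leading term
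\[
-a\,(\partial_s^l\bm u)\cdot(\bm q_p-\bm q_o)^\perp\,\dot s(0)^{l+2}.
\]
The coefficient is nonzero because $p\neq o$ and the configuration is generic. These polynomials have distinct degrees, and $\dot s(0)$ is transcendental over $\mathbb F$, so $\sum_lf_lR^{(l)}_{p'}(0)\neq0$. Now \eqref{eq.torque} forces $\rho=0$. Therefore $\tilde c$ is compatible with the cascade on $T_{d-1}$, and the induction hypothesis applies. \QEDS

\bigskip
\noindent\textbf{PROOF OF THEOREM~\ref{thm.main}.}
Section~\ref{sec.model} shows that each summand lies in $W$. To see that the sum is direct, suppose that $\alpha e_o+\sum_D\rho_Dm|_D+\sum_b\gamma^b=0$ with $\gamma^b\in\mathcal E_b$. A rigid graph has no cut vertex, so each part lies in $D\cup\{o\}$ for a single branch $D$. Taking the moment of inertia about $o$ on that branch gives $\rho_D=0$. Taking the total mass then gives $\alpha=0$. Each $\gamma^b$ annihilates $\mathbf 1$ and $x$ on $b$, so all $\gamma^b$ vanish by Lemma~\ref{lem.loops}(1).

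Both \eqref{eq.dae} and \eqref{eq.W} split over the branches, so we may assume that there is only one. It remains to prove that $\dim W\leq2+\sum_b\dim\mathcal E_b$. Use the coordinates of Section~\ref{sec.cascade}. Give $p'_j$ the mass $\epsilon^j$ and all other joints the mass zero. Since $\partial_j\bm q_{p'_l}=0$ for $l<j$, the $j$th equation of motion, divided by $\epsilon^j$, is
\[
\sum_{l\geq j}\epsilon^{\,l-j}\,(\ddot{\bm q}_{p'_l}-\bm g)\cdot\partial_j\bm q_{p'_l}=0 .
\]
At $\epsilon=0$ these are the equations \eqref{eq.cascade}, and the coefficient matrix of $\ddot\theta$ is triangular with diagonal entries $a_j^2$. They therefore define a vector field that is rational in $(\bm q,\dot\theta,\epsilon)$ and is defined at $\epsilon=0$. By Proposition~\ref{prop.cascade} and the specialization principle, the bound holds for generic $(\bm q,\dot\theta,\epsilon)$. For such $\epsilon$ the mass matrix is invertible. A second application of the principle gives the bound for generic $(\bm q,\dot\theta,m)$. \QEDS

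\begin{small}
\begin{thebibliography}{99}

\bibitem{MLBG} A.~N. Montanari, F.~Lamoline, R.~Bereza, and J.~Gon\c{c}alves, ``Identifiability of differential-algebraic systems,'' arXiv:2405.13818, 2024.

\bibitem{Mayeda} H.~Mayeda, K.~Yoshida, and K.~Osuka, ``Base parameters of manipulator dynamic models,'' \textit{IEEE Trans. Robot. Autom.}, vol.~6, 1990.

\bibitem{Ayusawa} K.~Ayusawa, G.~Venture, and Y.~Nakamura, ``Identifiability and identification of inertial parameters using the underactuated base-link dynamics for legged multibody systems,'' \textit{Int. J. Robot. Res.}, vol.~33, 2014.

\bibitem{Wensing} P.~M. Wensing, G.~Niemeyer, and J.-J.~E. Slotine, ``A geometric characterization of observability in inertial parameter identification,'' arXiv:1711.03896.

\bibitem{Gautier} M.~Gautier, ``Numerical calculation of the base inertial parameters of robots,'' \textit{J. Robot. Syst.}, vol.~8, 1991.

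\bibitem{Khalil} W.~Khalil and F.~Bennis, ``Symbolic calculation of the base inertial parameters of closed-loop robots,'' \textit{Int. J. Robot. Res.}, vol.~14, 1995.

\bibitem{Chen} K.~Chen, D.~G. Beale, and D.~Wang, ``A new method to determine the base inertial parameters of planar mechanisms,'' \textit{Mech. Mach. Theory}, vol.~37, 2002.

\bibitem{Ros} J.~Ros, X.~Iriarte, and V.~Mata, ``3D inertia transfer concept and symbolic determination of the base inertial parameters,'' \textit{Mech. Mach. Theory}, vol.~49, 2012.

\bibitem{Berkof} R.~S. Berkof and G.~G. Lowen, ``A new method for completely force balancing simple linkages,'' \textit{J. Eng. Ind.}, vol.~91, 1969.

\bibitem{Moore} B.~Moore, J.~Schicho, and C.~M. Gosselin, ``Dynamic balancing of planar mechanisms using toric geometry,'' arXiv:0711.3742, 2007.

\bibitem{LY} L.~Lov\'asz and Y.~Yemini, ``On generic rigidity in the plane,'' \textit{SIAM J. Algebraic Discrete Methods}, vol.~3, 1982.

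\bibitem{GSS} J.~Graver, B.~Servatius, and H.~Servatius, \textit{Combinatorial Rigidity}. American Mathematical Society, 1993.

\bibitem{JH} D.~J. Jacobs and B.~Hendrickson, ``An algorithm for two-dimensional rigidity percolation: the pebble game,'' \textit{J. Comput. Phys.}, vol.~137, 1997.

\bibitem{Whiteley} W.~Whiteley, ``A matroid on hypergraphs, with applications in scene analysis and geometry,'' \textit{Discrete Comput. Geom.}, vol.~4, 1989.

\bibitem{JJ} B.~Jackson and T.~Jord\'an, ``Pin-collinear body-and-pin frameworks and the molecular conjecture,'' \textit{Discrete Comput. Geom.}, vol.~40, 2008.

\bibitem{Kollar} J.~Koll\'ar, \textit{Rational Curves on Algebraic Varieties}. Springer, 1996.

\bibitem{Capco} J.~Capco, M.~Gallet, G.~Grasegger, C.~Koutschan, N.~Lubbes, and J.~Schicho, ``The number of realizations of a Laman graph,'' \textit{SIAM J. Appl. Algebra Geom.}, vol.~2, 2018.

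\bibitem{SSW} B.~Servatius, O.~Shai, and W.~Whiteley, ``Combinatorial characterization of the Assur graphs from engineering,'' \textit{European J. Combin.}, vol.~31, 2010.

\bibitem{Hartshorne} R.~Hartshorne, \textit{Algebraic Geometry}. Springer, 1977.

\end{thebibliography}
\end{small}

\end{document}
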